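# Pure Differentially Private Variable Selection in Polynomial Time: The Exponent Is 6/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer programming can select variables under pure differential privacy (DP), but it comes with no polynomial bound on the running time. We determine how much data is needed to avoid combinatorial search altogether. Consider $s$-sparse linear regression with a well-conditioned sub-Gaussian design of unknown covariance, and with nonzero coefficients at least as large as the noise level. We give a polynomial-time algorithm that is $\varepsilon$-DP on every dataset and recovers the support from
$$\tilde O\big(s^{6/5}\varepsilon^{-2/5}+s/\varepsilon\big)$$
samples. We also prove a matching lower bound, up to $s^{o(1)}$ factors, assuming the hardness of bipartite planted clique and the subexponential hardness of negative-spike sparse PCA. In contrast, $\tilde O(s/\varepsilon)$ samples suffice with either approximate DP or exponential time. Our algorithm samples the exponential mechanism by guessing a short hint, decoding a support from it by linear programming, and verifying the guess.

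## 1 Introduction

Sparse models are useful because they name the few features that matter. In Best Subset Selection (BSS), one is given $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ and looks for the $s$ columns that best explain $y$. When the rows describe individuals, the selected set can itself disclose information, so it is natural to release it under differential privacy [10].

The standard tool for pure DP is the exponential mechanism [24] over all $\binom ps$ supports. Prastakos, Behdin and Mazumder [25] replaced this enumeration by a sequence of mixed integer programs. Their more accurate method is private only under an assumption on the data. They ask whether that assumption can be weakened, and which conditions are necessary for recovery. We study the question behind their approach: when is combinatorial search needed at all?

Take the classical regime, with a well-conditioned random design and coefficients at least as large as the noise. Under approximate DP, voting over subsamples recovers the support in polynomial time from $\tilde O(s/\varepsilon)$ samples [27]. Under pure DP the same number suffices in exponential time (Theorem 3). We show that requiring pure DP and polynomial time together has a price, and we identify it. Our contributions are as follows.

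1. We introduce a **guess-and-verify** implementation of the exponential mechanism. It runs in polynomial time and satisfies pure DP with no assumption on the data (Theorems 1 and 2).

2. Let $b$ bound the nonzero coefficients from below and let $\sigma$ be the noise level. The method recovers the support with high probability from
$$n=\tilde O\Big(\frac{s^{6/5}}{\varepsilon^{2/5}}+\frac s\varepsilon\Big(1+\frac{\sigma^2}{b^2}\Big)\Big)$$
samples (Theorem 3). It needs no irrepresentability condition, and $n$ depends only logarithmically on the largest coefficient.

3. Under two average-case hardness assumptions, no polynomial-time pure DP algorithm improves on this bound at $b=\sigma$ by a power of $s$, even for the standard Gaussian design (Theorem 4).

The first two results are unconditional.

### 1.1 Related Work

**DP variable selection.** Early methods aggregate the Lasso over subsamples or test its stability [21, 27]. Roy, Wang and Tewari [26] analyze the exponential mechanism for BSS, together with a Markov chain implementation that satisfies approximate DP. Gu and Cai [15] give minimax bounds and an efficient approximate DP selector. For the related problem of sparse mean estimation, known efficient pure DP algorithms use $s^{3/2}$ samples (the method of [5], as adapted in [12]) or $s^2$ samples [6, 12], for fixed accuracy and privacy. We know of no earlier polynomial-time pure DP guarantee for sparse regression with an exponent below $3/2$.

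**Implementing the exponential mechanism.** The methods of [25] flatten the objective away from its optimum. Other implementations sample a log-concave density [17, 18], possibly after sketching [6]. Our score is a relaxed distance to a well-behaved dataset, as in [1, 18]. The closest sampler we know is the approximate DP minimum cut algorithm of [16], which lists the few near-optimal cuts. Our list may be exponentially long and is never constructed. Our acceptance rule adapts the canonical-representative idea of Karp and Luby [19], and our stopping rule follows [22]. The analysis uses Maurey's empirical method, compression by boosting [11], and the golfing scheme [13].

**Computational lower bounds.** Group privacy transfers hardness from robust estimation to private estimation with very small failure probability [7, 12]. Our bound holds at success probability $2/3$. It combines the rotation technique of Brennan and Bresler [3] with the conjectured $\exp(s^2/n)$ running time of sparse PCA [8, 9]. Negative spikes were used to study non-private sparse regression in [4, 20].

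**Notation.** We write $[p]=\{1,\dots,p\}$ and $\mathcal O=\{S\subseteq[p]:|S|=s\}$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\max}$ is the largest absolute entry. The symbol $\tilde O$ hides powers of the logarithmic factor $\Lambda$ defined below. Inputs are rational, and as usual we ignore the rounding of model samples to finite precision. Square roots in parameters may be rounded up to integers, which affects only constants.

## 2 Method

**Background on differential privacy.** Two datasets $\mathcal D,\mathcal D'$ are neighbors if they differ in one row $(x_i,y_i)$.

**Definition 1** ([10]). An algorithm $\mathcal A$ is $\varepsilon$-DP if $\mathbb P(\mathcal A(\mathcal D)\in U)\le e^{\varepsilon}\,\mathbb P(\mathcal A(\mathcal D')\in U)$ for all events $U$ and all neighbors $\mathcal D,\mathcal D'$.

Approximate DP allows an additional additive term. For datasets that differ in $m$ rows the factor becomes $e^{\varepsilon m}$, a fact known as group privacy. The exponential mechanism gives each candidate a probability that decays exponentially in a score, where the score changes little between neighbors.

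### 2.1 Selection Procedure

The public parameters are the sparsity $s$, the budget $\varepsilon\in(0,1]$, bounds $b$ and $Mb$ on the nonzero coefficients with $M$ an integer, the noise level $\sigma$, and a constant $\kappa\ge1$ that bounds the conditioning. We divide $y$ by $b$ and increase $\sigma$ if necessary, so that $b=1\le\sigma$. We also take $n=2N$.

Let $\alpha$ be the power of two in $(\varepsilon/64,\varepsilon/32]$, and set
$$\Lambda=\lceil\log_2(4npM)\rceil,\qquad B=C_1\Lambda^2,\qquad \gamma=B/\sqrt N,\qquad Q=10s\Lambda/\alpha .$$
Here $C_1$ is a large integer depending only on $\kappa$. For a large absolute constant $C_2$, our sample size condition is
$$n\ge B^{C_2}\Big(\frac{s^{6/5}}{\varepsilon^{2/5}}+\frac{s\sigma^2}{\varepsilon}\Big).\tag{1}$$
It involves only public parameters.

#### 2.1.1 The score

Given $S\in\mathcal O$, we use the first $N$ rows to compute an $(\varepsilon/8)$-DP regression estimate $\beta$ on the columns in $S$ (Lemma A.2). We call it the *pilot*. It has support exactly $S$, and its nonzero entries are multiples of $1/(8s)$ with magnitude in $[1/2,2M]$.

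From now on, $(X,y)$ denotes the other $N$ rows, with the entries of $X$ clipped to $[-B,B]$. We compute three counts from these rows.

*Votes.* Form $K=\lfloor N/n_0\rfloor$ disjoint blocks of size $n_0=\lceil B(s+\sigma^2)\rceil$. Run the deterministic non-private selector of Lemma A.1 on each. Let $q_1$ be the number of blocks that do not return $S$.

*Residuals.* Let $q_2$ be the number of rows with $|y_i-x_i^\top\beta|>B\sigma$.

*Design.* The third count measures how many missing rows are needed to complete a family of dual vectors for $\ell_1$ minimization. Put $z=\operatorname{sign}(\beta)$, $a^0=z/\sqrt s$, and $a^j=e_j$ for $j\in[p]$.

The variables are scalars $w_i$, vectors $v_i\in\mathbb R^{\{0,\dots,p\}}$, and symmetric matrices $Y_i$, $Z$, $E$. They define
$$\Gamma_i=\begin{pmatrix}w_ix_ix_i^\top&x_iv_i^\top\\ v_ix_i^\top&Y_i\end{pmatrix},\qquad \Gamma=\begin{pmatrix}\Gamma^{xx}&\Gamma^{xv}\\ \Gamma^{vx}&\Gamma^{vv}\end{pmatrix}=\frac1N\Big(Z+\sum_{i=1}^N\Gamma_i\Big).$$
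The matrix $Z$ stands for the missing rows.

**Definition 2.** Let $0\le\ell\le N$ and $\tau=(1+\ell/N)/2$. The variables form a *level-$\ell$ certificate* if the following conditions hold.

- **(C1)** $\begin{pmatrix}w_i&v_i^\top\\ v_i&Y_i\end{pmatrix}\succeq0$, $w_i\le1$ and $\operatorname{diag}Y_i\le B^2$ for all $i$. Also $Z\succeq0$ and $\operatorname{diag}Z\le\ell B^2$.
- **(C2)** $\Gamma^{xx}\preceq2\tau I+E$ and $\|E\|_{\max}\le\tau\gamma$.
- **(C3)** $\Gamma^{xx}_{SS}\preceq\tau B^2I$ and $\Gamma^{vv}_{SS}\preceq\tau B^2I$.
- **(C4)** For $0\le j\le p$, the error $|\Gamma^{xv}_{lj}-a^j_l|$ is at most $\tau/N$ when $l\in S$, and at most $\tau\gamma$ when $l\notin S$.

This is a semidefinite feasibility problem. Let $q_3$ be the least $\ell\in\{0,\dots,Q-1\}$ for which the solver of Lemma A.3 returns a level-$(\ell+1)$ certificate. If there is no such $\ell$, let $q_3=Q$.

The score and the weight of $S$ are
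$$q=\min\{Q,\max(q_1,q_2,q_3)\},\qquad \Phi(S,\mathcal D)=\mathbb E\,(1-\alpha)^q ,$$
where the expectation is over the pilot. Sampling $S$ with probability proportional to $\Phi(S,\mathcal D)$ is an exponential mechanism.

#### 2.1.2 Guess and verify

**Our proposal.** On a corrupted dataset it may be computationally hard to find even the support with the smallest score. This leads us to ask:

> *Must the sampler be able to find a support that it outputs only with exponentially small probability?*

It need not. A support with score $q$ has weight at most $2^{-\alpha q}$. It is therefore enough to reach that support after guessing $\alpha q$ bits correctly. Our main technical result says that this is always possible. All proofs appear in the appendix.

**Theorem 1 (Short hints).** Suppose (1) holds. There are polynomial-time algorithms Enc (randomized) and Dec (deterministic) with the following property. Take any dataset $\mathcal D$, any $S\in\mathcal O$ and any possible value $\beta$ of its pilot, and let $q$ be the score. Then $H=\mathrm{Enc}(\mathcal D,\beta)$ has exactly $\lfloor\alpha q\rfloor$ bits, and
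$$\mathbb P\big(\mathrm{Dec}(\mathcal D,q,H)=S\big)\ge1-\alpha .$$

Many hints may decode to the same support, and we cannot count them. We avoid counting by encoding the decoded support afresh, and accepting only if the guess is reproduced. The output $\bot$ means that the algorithm abstains.

---

**Algorithm 1: Guess and verify**

1. If (1) fails, return $\bot$. Otherwise let $L$ be the least power of two with $L\ge8np$.
2. Repeat the following trial $L^3$ times.
   - Draw $q'$ uniformly from $\{0,\dots,L-1\}$. If $q'=Q+1$, return $\bot$ with probability $1/L$. If $q'>Q$, end the trial.
   - *Guess.* Draw a uniform string $H'$ of $\lfloor\alpha q'\rfloor$ bits and set $S=\mathrm{Dec}(\mathcal D,q',H')$. If $S\notin\mathcal O$, end the trial.
   - *Verify.* Draw a fresh pilot $\beta$ for $S$. Compute its score $q$ and $H=\mathrm{Enc}(\mathcal D,\beta)$.
   - If $(q,H)=(q',H')$, return $S$ with probability $2^{\lfloor\alpha q\rfloor}(1-\alpha)^q$.
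3. Return $\bot$.

---

**Theorem 2 (Privacy).** Algorithm 1 runs in polynomial time and is $\varepsilon$-DP on all datasets.

**Remark 1.** Algorithm 1 is not a robust estimator: $\tilde O(1/\varepsilon)$ corrupted rows can make it abstain. Its failure probability is inverse polynomial, so the lower bounds of [12] for very high confidence do not apply to it.

## 3 Statistical Theory

We now assume the model $y_i=x_i^\top\beta^*+\xi_i$, where $\beta^*$ has support $S^*\in\mathcal O$.

**Assumption 1.** The $x_i$ are i.i.d., with $\mathbb E e^{\langle u,x_i\rangle}\le e^{\|u\|_2^2/2}$ for all $u$. Their covariance $\Sigma$ is unknown and satisfies $\Sigma\succeq I/\kappa$.

**Assumption 2.** The $\xi_i$ are i.i.d., independent of the design, centered, and sub-Gaussian with parameter $\sigma$.

**Assumption 3.** We have $b\le|\beta_j^*|\le Mb$ for all $j\in S^*$.

Assumption 1 implies $\Sigma\preceq I$. It is a random-design counterpart of the sparse Riesz condition used in [25].

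**Theorem 3 (Support recovery).** Under Assumptions 1–3 and condition (1), Algorithm 1 returns $S^*$ with probability at least $1-1/(np)$.

If only $n\ge B^{C_2}s\sigma^2/\varepsilon$ holds, then sampling $S$ with probability proportional to $\Phi(S,\mathcal D)$ is $\varepsilon$-DP and has the same guarantee. This can be done in expected exponential time.

**Comparison with previous work:** The guarantees of [25] require $n\gtrsim\Delta\log p/(\varepsilon b^2)$ for the mistakes method, and $s$ times more for the top-$R$ method. Their sensitivity bound $\Delta$ is of order at least $s\|\beta^*\|_2^2\ge s^2b^2$. The two guarantees therefore need at least order $s^2/\varepsilon$ and $s^3/\varepsilon$ samples, however small the noise is.

When $\|\beta^*\|_2$ and $\sigma$ are constants in the original units, condition (1) matches the signal condition of the mistakes method up to logarithms. It does so in polynomial time and with unconditional privacy. When $b\ge\sigma$, it lowers the exponent of $s$ from $2$ to $6/5$. The results of [25] allow fixed designs, whereas Theorem 3 requires random rows.

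## 4 Optimization Algorithms

We now describe Dec. If $q=Q$, the hint lists $S$. Otherwise, if $q<K/2$, then $S$ wins the vote and no hint is needed.

In the remaining case, put
$$k=\lfloor\alpha q/B\rfloor,\qquad m=3Bk/\alpha .$$
The hint consists of $O(\Lambda)$ lists of at most $k$ entries each. The decoder uses them to form a clipped response $\tilde y$ and to pin some coefficients. It then solves linear programs of the form
$$\mathrm{LP}(J):\qquad \min_{\beta'}\ \|\beta'\|_1\quad\text{s.t.}\quad\|\tilde y-X\beta'\|_1\le NB\sigma+2mR,\qquad \beta'_J=\beta_J .$$

---

**Algorithm 2: Decoding a hint**

1. Read a set $J_0$ of size at most $3k$ and the values $\beta_{J_0}$. Set $\theta=0$ and $r=2Ms$.
2. Read $u_1,\dots,u_k\in\{0,\pm e_1,\dots,\pm e_p\}$. Set $\tilde\theta=\theta+\frac rk\sum_tu_t$ and $R=B^2r/\sqrt k$. Let $\tilde y_i$ be the projection of $y_i$ onto the interval with center $x_i^\top\tilde\theta$ and radius $R+B\sigma$.
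3. If $mR>NB\sigma$, replace $\theta$ by the solution of $\mathrm{LP}(J_0)$, rounded to multiples of $r/(4p)$. Then halve $r$ and go to step 2.
4. For $t=1,\dots,3\Lambda$, read a set $J_t$ of size at most $k$ and the values $\beta_{J_t}$, and solve $\mathrm{LP}(J_0\cup J_t)$.
5. Return the coordinates that have magnitude at least $1/4$ in more than half of these solutions.

---

Ties are broken deterministically. The decoder gives up if the hint is malformed, or if a program is infeasible or has value above $2Ms$.

The exponent $6/5$ arises as follows, ignoring logarithms. While $m\le N^{3/2}/s$, condition (C2) confines the damage done by the missing rows to a few coordinates, which the hint can pin. For larger $m$ this argument fails. In its place we show that pinning about $s^2/N+sm/N$ random coordinates of $S$ suffices. Privacy pays for $\varepsilon m$ bits. The two arguments therefore cover all $m$ once $\varepsilon N^{3/2}/s\ge s^2/N$ and $N\ge s/\varepsilon$.

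## 5 Computational Lower Bound

The same balance limits every efficient algorithm. We use two hardness assumptions.

**Assumption 4 (Bipartite planted clique [3]).** Fix $c>0$. Let $n_1,n_2$ be polynomially related, and let $k_i\le n_i^{1/2-c}$. Consider a uniform $n_1\times n_2$ binary matrix, and the same matrix with a uniformly located $k_1\times k_2$ submatrix set to one. Every randomized polynomial-time test distinguishes them with advantage $o(1)$.

**Assumption 5 (Negative-spike sparse PCA).** Fix $a\in(1,2)$ and $c>0$, and let $n=\lceil s^a\rceil$. Let $S$ be a uniform $s$-subset of $[s^3]$, and let $W$ have $n$ independent rows with law
$$\mathcal N\big(0,\ I_{s^3}-\mathbf 1_S\mathbf 1_S^\top/(s+1)\big).$$
Every randomized algorithm that runs in time $\exp(s^{2-a-c})$ recovers $S$ from $W$ with probability $o(1)$.

Assumption 5 is the tradeoff predicted in [8, 9], stated for a near-critical spike as in [20]. The usual low-degree evidence holds for exactly these parameters.

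**Proposition 1.** Let $s\ge6$ and $D\le s^2/(2n)$. The likelihood ratio of $W$ against a standard Gaussian matrix, projected onto polynomials of degree at most $D$, has squared norm at most $1+6/s$.

**Theorem 4 (Lower bound).** Suppose Assumptions 4 and 5 hold, and fix $\nu\ge0$ and $c>0$. Let $p=s^7$, $\varepsilon=s^{-\nu}$ and $\mu=(s+1)^{-1/2}$. Consider the model
$$x_i\sim\mathcal N(0,I_p),\qquad\beta^*=\mu\mathbf 1_{S},\qquad\xi_i\sim\mathcal N(0,\mu^2),$$
in which $b=\sigma$. No polynomial-time $\varepsilon$-DP algorithm using
$$n\le s^{-c}\big(s^{6/5}\varepsilon^{-2/5}+s/\varepsilon\big)$$
samples returns $S$ with probability at least $2/3$ for all $S\in\mathcal O$ and all large $s$.

The proof builds a dataset in which many false variables are as correlated with $y$ as the true ones. Finding $S$ in this dataset is the problem of Assumption 5. Changing about $n^{3/2}/s$ rows hides the false variables from every efficient test, so the algorithm must succeed on the changed dataset. By group privacy, it then succeeds on the original dataset with probability about $\exp(-\varepsilon n^{3/2}/s)$.

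**Comparison with previous work:** The argument of [12] makes the failure probability so small that it stays small after group privacy is applied. We instead let the success probability become exponentially small, and restore it by repetition. This is why a subexponential assumption appears, and why the bound holds at constant confidence.

## 6 Conclusion

For constant $\varepsilon$ and coefficients comparable to the noise, about $s$ samples make pure DP variable selection possible, and about $s^{6/5}$ make it possible in polynomial time. Under Assumptions 4 and 5, superpolynomial computation cannot be avoided in between.

The result has three limitations. The lower bound is conditional. The polynomial and logarithmic factors are large, so the algorithm is not a practical replacement for the solvers of [25]. Finally, our bounds match for $1\le\sigma^2/b^2\le\max\{1,s^{1/5}\varepsilon^{3/5}\}$, and we do not claim optimality at higher noise.

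## A Proofs of Main Results

### A.1 Preliminaries

In Sections A.1–A.4, $u\lesssim v$ means $u\le B^{c}v$ for an absolute constant $c$. The notation $u\ll v$ means $u\le B^{-c}v$, where $c$ can be made as large as needed by increasing $C_2$.

The second term of (1) alone gives
$$Q\ll N,\qquad \gamma\sqrt s\ll1,\qquad \alpha K\gg\min\{s,\sigma^2\}.\tag{2}$$
The last bound holds because $\alpha K\gtrsim\varepsilon N/(s+\sigma^2)\gg s\sigma^2/(s+\sigma^2)$. The first term of (1) is used only in Lemma A.5.

"With high probability" means with failure probability at most $2^{-10\Lambda}$. We use standard concentration, symmetrization and contraction inequalities [28]. In particular, the sample covariance of $n'$ rows, restricted to a fixed $d$-dimensional subspace, is within $O(\sqrt{(d+t)/n'})$ of $\Sigma$ in operator norm. This holds with probability $1-2e^{-t}$ whenever $d+t\le n'$.

**Lemma A.1.** Under Assumptions 1–3, a deterministic polynomial-time selector returns $S^*$ from $n_0$ rows with high probability.

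*Proof.* The main theorem of [29] gives the following. For each $\kappa$ there is a constant $C$ such that $O(\log 2s)$ weighted Lasso programs return $S^*$ with probability at least $1-\zeta$, provided that:

- the noise is independent and sub-Gaussian with parameter $\sigma$;
- all principal submatrices of the sample covariance of size at most $Cs$ have spectrum in $[1/(2\kappa),2]$;
- $b\ge C\sigma\sqrt{\log(2p/\zeta)/n_0}$.

Since $n_0\ge B(s+\sigma^2)$, the second condition holds by covariance concentration and a union bound. The third holds with $\zeta=2^{-11\Lambda}$. ∎

**Lemma A.2.** For each $S$ there is a polynomial-time $(\varepsilon/8)$-DP pilot of the form described in Section 2.1.1. Under Assumptions 1–3, the pilot for $S^*$ satisfies $\|\beta-\beta^*\|_2\le1/4$ with high probability.

*Proof.* We use Theorem 1.2 of [17]. It gives a polynomial-time $\varepsilon'$-DP estimator of the mean of a distribution on $\mathbb R^s$. If the covariance is at most $I$ and the mean has norm at most $2$, its error is at most $e$ with probability $1-\zeta$, given $\tilde O((s+\log(1/\zeta))/(e^2\varepsilon'))$ samples, for $e\le1$.

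Start from $\beta^0=0$. Let $r_t=M\sqrt s\,(1-\frac1{2\kappa})^t$, and stop when $r_t\le1/8$. This takes $O(\kappa\Lambda)$ rounds. In round $t$, use a fresh block of rows to estimate the mean of $x_{i,S}(y_i-x_{i,S}^\top\beta^t)$ with $\varepsilon'=\varepsilon/8$, and add the estimate to $\beta^t$. Each row is used once, so the whole procedure is $(\varepsilon/8)$-DP.

Suppose $S=S^*$ and $\|\beta^t-\beta^*\|_2\le r_t$. The vectors have mean $\Sigma_{SS}(\beta^*-\beta^t)$ and covariance at most $O((r_t+\sigma)^2)I$. After rescaling, an error of $r_t/(2\kappa)$ corresponds to $e\gtrsim1/\sigma$. The second term of (1) provides enough rows for this. The new error is at most $(1-1/\kappa)r_t+r_t/(2\kappa)=r_{t+1}$.

Finally, round to multiples of $1/(8s)$, which adds at most $1/8$ to the error. Replace by $1$ any entry in $S$ whose magnitude lies outside $[1/2,2M]$. This last step does nothing when the estimate is accurate. ∎

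**Lemma A.3.** There is a deterministic polynomial-time solver that returns only valid certificates, and that finds one of level $\ell+1\le N$ whenever one of level $\ell$ exists. Consequently, for fixed $\beta$, the score $q$ changes by at most $2$ between neighbors.

*Proof.* The level-$(\ell+1)$ certificates form a convex set of polynomial radius with an efficient separation oracle.

The point $w_i=1/2$, $v_i=0$, $Y_i=I/2$, $Z=I/2$, $E=0$ satisfies (C1) at level $\ell+1$ with margin $1/2$. Mix it into a level-$\ell$ certificate with a sufficiently small inverse-polynomial weight. The mixture satisfies (C1) with inverse-polynomial margin. It also satisfies (C2)–(C4) with such a margin, because $\tau$ has grown by $1/(2N)$. The set therefore contains a ball of inverse-polynomial radius, and the ellipsoid method [14] finds a point of the set.

Now suppose row $i$ is replaced. Given a level-$\ell$ certificate, add the old matrix $\Gamma_i$ to $Z$ and set $(w_i,v_i,Y_i)=0$. By (C1) and clipping, $\Gamma_i\succeq0$ and $\operatorname{diag}\Gamma_i\le B^2$. The matrix $\Gamma$ is unchanged, so we obtain a level-$(\ell+1)$ certificate for the new data. The solver loses one further level, so $q_3$ changes by at most $2$. Each of $q_1$ and $q_2$ changes by at most $1$. ∎

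### A.2 Proof of Theorem 1

The dataset in this section is arbitrary. If $q=Q$, then $10s\Lambda$ bits suffice to list $S$. If $q<\min\{Q,K/2\}$, then $q_1<K/2$ and $S$ wins the vote. So assume $K/2\le q<Q$.

We have $\alpha q/B\le s$. By (2), we also have $\alpha q/B\gg\min\{s,\sigma^2\}$. The minimum must therefore be $\sigma^2$, and
$$1\le\sigma^2\ll k\le s,\qquad q+1\le m .$$
At most $m$ residuals exceed $B\sigma$, and the encoder can compute a certificate of level at most $m$. Define
$$\eta=\sqrt{\frac{ms}{kN}}=\sqrt{\frac{3Bs}{\alpha N}},\qquad \omega=\sqrt{\frac m{Ns}}=\frac{\eta\sqrt k}s .$$
The two terms of (1) give
$$\eta\sigma\ll1,\qquad \eta^2\gamma^3s^2\lesssim\frac{s^3}{\varepsilon N^{5/2}}\ll1.\tag{3}$$

**A representation of the coordinates.** Let $V_j=(v_{ij})_{i\le N}$. By (C1), $\|V_j\|_\infty\le B$. Since $\Gamma^{xv}_{\cdot j}=(X^\top V_j+Z^{xv}_{\cdot j})/N$, condition (C4) lets us write
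$$a^j=X^\top V_j/N+d^j+h^j\qquad(0\le j\le p).\tag{4}$$
Here $d^j$ is supported on $S^c$ and $\|d^j\|_\infty\le\gamma$. The vector $h^j$ equals $Z^{xv}_{\cdot j}/N$ plus a vector supported on $S$ with entries of magnitude at most $1/N$.

We have $0\preceq Z\preceq N\Gamma$. So (C1) gives $\|Z\|_{\max}\le mB^2$. Cauchy–Schwarz and (C3) give
$$\sum_{j\in S}(Z^{xv}_{lj})^2\le Z^{xx}_{ll}\,\|Z^{vv}_{SS}\|\le B^4mN .$$
Therefore $\|h^j\|_\infty\lesssim m/N$, and $\sum_{j\in S}(h^j_l)^2\lesssim m/N$ for every $l$.

For $\Delta\in\mathbb R^p$ and $j\in[p]$, set
$$F(\Delta)=\big(X\Delta/N,\ \gamma\Delta_{S^c},\ \omega\Delta\big),\qquad \|\Delta\|_*=\|F(\Delta)\|_1,\qquad \psi^j=\big(V_j,\ d^j_{S^c}/\gamma,\ h^j/\omega\big).$$
By (4), $\Delta_j=\langle\psi^j,F(\Delta)\rangle$. Since $m/(N\omega)=\eta\sqrt k$ and $m/(N\omega^2)=s$, the bounds above become
$$\|\psi^j\|_\infty\lesssim1+\eta\sqrt k,\qquad \sum_{j\in S}(\psi^j_c)^2\lesssim s\quad\text{for every coordinate }c.\tag{5}$$

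**Lemma A.4 (Random pinning).** Let $u\in\mathbb R^p$ be nonnegative and nonzero. Let $J$ consist of $k$ independent draws from a distribution $\pi$ on $[p]$, and put
$$\rho(J)=\sup\Big\{\sum_ju_j|\Delta_j|:\ \Delta_J=0,\ \|\Delta\|_*\le1\Big\}.$$

(a) If $u$ is supported on $S$ and $\pi_j=\frac12(u_j^2/\|u\|_2^2+1/s)$ for $j\in S$, then $\mathbb E\rho(J)\lesssim\|u\|_2\sqrt{s/k}$.

(b) If $u=\pi$, then $\mathbb E\rho(J)\lesssim k^{-1/2}+\eta$.

*Proof.* Let $j_1,\dots,j_k$ be the draws, and let $g_t=u_{j_t}\psi^{j_t}/\pi_{j_t}$. If $\Delta_J=0$, then $\langle g_t,F(\Delta)\rangle=0$ for every $t$. Hence
$$\rho(J)\le\sup_{\|f\|_1\le1}\Big(\mathbb E|\langle g_1,f\rangle|-\frac1k\sum_t|\langle g_t,f\rangle|\Big).$$
Let $\varsigma_t$ be independent random signs. Symmetrization, contraction and Bernstein's maximal inequality give
$$\mathbb E\rho(J)\le2\,\mathbb E\Big\|\frac1k\sum_t\varsigma_tg_t\Big\|_\infty\lesssim\sqrt{\frac vk}+\frac Uk ,$$
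where $v=\max_c\mathbb E g_{1,c}^2$ and $U$ is a uniform bound on $\|g_1\|_\infty$.

In case (a), we have $\pi_j\ge u_j^2/(2\|u\|_2^2)$ and $\pi_j\ge u_j/(\|u\|_2\sqrt s)$. So (5) gives $v\lesssim s\|u\|_2^2$ and $U\lesssim\|u\|_2\sqrt{sk}$. In case (b), $\sqrt v\le U\lesssim1+\eta\sqrt k$. ∎

**Lemma A.5 (Null space property after pinning).** The encoder can draw a set $J_0$ of size at most $3k$ such that the following holds with probability at least $0.9$. Every $\Delta$ with $\Delta_{J_0}=0$ and $\|\beta+\Delta\|_1\le\|\beta\|_1$ satisfies
$$\|\Delta\|_*\le2\|X\Delta\|_1/N .$$

*Proof.* Write $t=\|\Delta_{S^c}\|_1$. The hypothesis on $\Delta$ gives $t\le-\langle z,\Delta\rangle\le\|\Delta_S\|_1$.

Include in $J_0$ a sample from Lemma A.4(a) with $u=\mathbf 1_S$. By Markov's inequality, with probability $0.95$ all such $\Delta$ satisfy
$$\|\Delta\|_1\le2\|\Delta_S\|_1\lesssim\frac s{\sqrt k}\|\Delta\|_*.\tag{6}$$
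Hence $\omega\|\Delta\|_1\lesssim\eta\|\Delta\|_*\ll\|\Delta\|_*$. Since $\|\Delta\|_*=\|X\Delta\|_1/N+\gamma t+\omega\|\Delta\|_1$, it remains to prove that $\gamma t\ll\|\Delta\|_*$.

**Case 1: $32B^2\eta^2k\gamma>1$.** By (3), $\gamma^2s^2/k\lesssim\eta^2\gamma^3s^2\ll1$. The claim follows from (6).

**Case 2: $32B^2\eta^2k\gamma\le1$.** Let $g=\sqrt s\,Z^{xv}_{\cdot0}/N$. For every $c\in\mathbb R^p$, Cauchy–Schwarz gives
$$\langle c,g\rangle^2\le\frac s{N^2}\,Z^{vv}_{00}\;c^\top Z^{xx}c\le B^2\eta^2k\;c^\top\Gamma^{xx}c .$$
Taking $c=g_S$ and using (C3), we get $\|g_S\|_2\lesssim\eta\sqrt k$.

Next let $T=\{l:|g_l|>1/4\}$, and take $c$ to be the sign vector of $g$ on $T$. By (C2),
$$|T|^2/16\le B^2\eta^2k\,(2|T|+\gamma|T|^2).$$
In the present case this implies $|T|\le64B^2\eta^2k\le k$.

Add $T$ to $J_0$. Also add a sample from Lemma A.4(a) with $u=\sqrt s\,|h^0_S|$, unless this vector is zero. Its norm satisfies $\|u\|_2\le\|g_S\|_2+s/N\lesssim\eta\sqrt k$. So, with probability $0.95$, we have $\sum_ju_j|\Delta_j|\lesssim\eta\sqrt s\,\|\Delta\|_*$ for all $\Delta$ under consideration.

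Outside $S$ we have $\sqrt s\,h^0=g$, and $\Delta$ vanishes on $T$. Equation (4) with $j=0$ therefore gives
$$t\le|\langle z,\Delta\rangle|\le B\sqrt s\,\frac{\|X\Delta\|_1}N+\gamma\sqrt s\,t+\frac t4+\sum_ju_j|\Delta_j| .$$
By (2), $\gamma\sqrt s\ll1$. It follows that $t\lesssim\sqrt s\,\|\Delta\|_*$, and hence $\gamma t\ll\|\Delta\|_*$. ∎

**Proof of Theorem 1.** The encoder draws $J_0$ from Lemma A.5, and we assume the conclusion of that lemma. The encoder then simulates Algorithm 2 and writes each list when the decoder asks for it.

*Steps 2 and 3.* We maintain the invariant $\|\beta-\theta\|_1\le r$, which holds initially. The encoder draws $u_1,\dots,u_k$ independently with mean $(\beta-\theta)/r$. Each $x_i^\top u_t$ lies in $[-B,B]$. By Hoeffding's inequality, $\|X(\tilde\theta-\beta)\|_\infty\le R$ except with probability $2Ne^{-B^2/2}$.

On this event, clipping leaves unchanged every row whose residual is at most $B\sigma$. There are at most $m$ other rows, and each satisfies $|\tilde y_i-x_i^\top\beta|\le2R+B\sigma$. So $\beta$ is feasible for every $\mathrm{LP}(J)$. If $J\supseteq J_0$ and $\beta+\Delta$ solves $\mathrm{LP}(J)$, then Lemma A.5 gives
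$$\|\Delta\|_*\le4(B\sigma+2mR/N).\tag{7}$$

If $mR>NB\sigma$, then
$$\|\Delta\|_1\le\frac{\|\Delta\|_*}\omega\le\frac{12mR}{N\omega}=12B^2\eta r\le\frac r4 .$$
Rounding adds at most $r/4$, so the invariant survives when $r$ is halved. Moreover, $mR/N\le B^2\eta^2r\le r$. The loop therefore ends by the time $r\le1$, after $O(\Lambda)$ rounds.

*Steps 4 and 5.* Now $mR\le NB\sigma$, so (7) gives $\|\Delta\|_*\le12B\sigma$ for every solution. Call coordinate $j$ *wrong* in a round if $|\Delta_j|\ge1/4$.

The encoder keeps a weight on each coordinate, initially $1$. In round $t$ it draws $J_t$ from the normalized weights $\pi$, and then doubles the weights of the wrong coordinates. By Lemma A.4(b), the expected $\pi$-mass of the wrong coordinates is at most
$$48B\sigma\,\mathbb E\rho(J_t)\lesssim\sigma(k^{-1/2}+\eta)\ll1 .$$
So this mass is at most $1/10$, except with probability $1/B$.

If this holds in every round, the final total weight is at most $p\,(1.1)^{3\Lambda}<2^{3\Lambda/2}$. Hence each coordinate is wrong in fewer than half of the rounds. Since $|\beta_j|\ge1/2$ on $S$ and $\beta_j=0$ elsewhere, step 5 returns $S$.

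*Length and success probability.* There are $O(\Lambda)$ lists, each with at most $k$ entries of $O(\Lambda)$ bits. For large $C_1$ the total is at most $Bk\le\lfloor\alpha q\rfloor$, and we pad with zeros. One attempt succeeds with probability at least $1/2$, and the encoder can check whether it has succeeded. Making $\log_2(1/\alpha)$ attempts proves the theorem. ∎

### A.3 Proof of Theorem 2

Assume (1), since otherwise the output is constant. Every step runs in polynomial time, and all acceptance probabilities are dyadic rationals in $[0,1]$.

Changing one of the first $N$ rows changes the law of the pilot by a factor of at most $e^{\varepsilon/8}$. Changing one of the other rows changes $q$ by at most $2$, by Lemma A.3. Since $(1-\alpha)^{-2}\le e^{\varepsilon/8}$, neighbors satisfy $\Phi(S,\mathcal D)\le e^{\varepsilon/8}\Phi(S,\mathcal D')$.

Let $f(o)$ be the probability that one trial returns $o$. Then $f(\bot)=L^{-2}$. For $S\in\mathcal O$, sum over the guesses that decode to $S$. The probability of guessing a hint cancels the factor $2^{\lfloor\alpha q\rfloor}$, so
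$$f(S)=\frac1L\,\mathbb E\big[(1-\alpha)^q\,\mathbf 1\{\mathrm{Dec}(\mathcal D,q,H)=S\}\big].$$
Theorem 1, applied to each value of the pilot, gives
$$(1-\alpha)\,\Phi(S,\mathcal D)\le Lf(S)\le\Phi(S,\mathcal D).\tag{8}$$
Thus each $f(o)$, and also the sum $\bar f=\sum_of(o)$, changes by a factor of at most $e^{\varepsilon/8}/(1-\alpha)$ between neighbors.

All trials fail with probability $(1-\bar f)^{L^3}\le e^{-L}\le\alpha f(\bot)$. So the probability of every output $o$, including $\bot$, lies between $(1-\alpha)f(o)/\bar f$ and $(1+\alpha)f(o)/\bar f$. The ratio of output probabilities on neighbors is therefore at most
$$e^{\varepsilon/4}\,\frac{1+\alpha}{(1-\alpha)^3}\le e^{\varepsilon}.\qquad∎$$

### A.4 Proof of Theorem 3

We use fewer than $2^{5\Lambda}$ high-probability events, so they hold together except with probability $2^{-5\Lambda}$. The first is that clipping leaves $X$ unchanged. We may therefore analyze the unclipped rows.

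**Lemma A.6.** On these events, a level-$0$ certificate exists for $z=\operatorname{sign}(\beta^*)$.

*Proof.* Write $S=S^*$, and let $P_S$ be the coordinate projection onto $S$. Form $\Lambda$ disjoint groups of $N'=\lfloor N/\Lambda\rfloor$ rows, with sample covariances $\hat\Sigma_g$. Starting from $a^j_1=a^j$, define
$$r^j_g=(I-\hat\Sigma_g\Sigma^{-1})a^j_g,\qquad a^j_{g+1}=P_Sr^j_g .$$
For row $i$ in group $g$, set $v_{ij}=(N/N')\,x_i^\top\Sigma^{-1}a^j_g$. Leftover rows get $v_i=0$. Take $w_i=1$, $Y_i=v_iv_i^\top$, $Z=0$ and $E=X^\top X/N-\Sigma$.

The vector $a^j_g$ is independent of group $g$. Bernstein's inequality gives $\|r^j_g\|_\infty\le(\gamma/4)\|a^j_g\|_2$ with high probability. By (2), it follows that $\|a^j_g\|_2\le2^{1-g}$. Telescoping gives
$$\Gamma^{xv}_{\cdot j}=\sum_g(a^j_g-r^j_g)=a^j-a^j_{\Lambda+1}-\sum_gP_{S^c}r^j_g .$$
The error is at most $2^{-\Lambda}\le1/(2N)$ on $S$, and at most $\gamma/2$ outside $S$. This proves (C4).

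Sub-Gaussian tails give $|v_{ij}|=O(\kappa\Lambda^{3/2})\le B$, which proves (C1). Condition (C2) follows from $\Sigma\preceq I$ and Bernstein's inequality for the entries of $E$.

For (C3), covariance concentration gives $\Gamma^{xx}_{SS}\preceq2I$. It also shows that each $\hat\Sigma_g-\Sigma$ has norm at most $1/(2\kappa)$ as a form on the span of $\{e_j,\Sigma^{-1}e_j:j\in S\}$. So the matrix $A_g$ with columns $(a^j_g)_{j\in S}$ satisfies $\|A_g\|\le2^{1-g}$. Consequently
$$\|\Gamma^{vv}_{SS}\|\le\frac N{N'}\sum_g\big\|A_g^\top\Sigma^{-1}\hat\Sigma_g\Sigma^{-1}A_g\big\|=O(\kappa^2\Lambda)\le B^2/2.\qquad∎$$

**The true support.** By Lemma A.1, every block votes for $S^*$. By Lemma A.2, its pilot is within $1/4$ of $\beta^*$ and so has the correct signs. The pilot is independent of $(X,y)$, so its residuals are sub-Gaussian with parameter at most $2\sigma$. Hence $q_2=0$ with high probability. Lemmas A.3 and A.6 give $q_3=0$.

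Thus $q=0$ except with probability $2^{-5\Lambda}$ over the data and the pilot. By Markov's inequality, $\Phi(S^*,\mathcal D)\ge1/2$ except with probability $2\cdot2^{-5\Lambda}$ over the data.

**The other supports.** With high probability $\|\xi\|_\infty\le B\sigma$. Also with high probability,
$$\sum_{i\in I}(x_i^\top\Delta)^2\ge\frac N{4\kappa}\|\Delta\|_2^2$$
for all $2s$-sparse $\Delta$ and all row sets $I$ with $|I|\ge N-Q$. This follows from covariance concentration and a union bound over at most $(N+1)^Qp^{2s}$ choices, using $Q\ll N$.

Let $S$ miss $t\ge1$ elements of $S^*$, and let $\beta$ be any value of its pilot. Then $q_1=K$. If $q<Q$, then $q\ge K$, and $|x_i^\top(\beta-\beta^*)|\le2B\sigma$ on all but $Q$ rows. In that case
$$t\le\|\beta-\beta^*\|_2^2\le16\kappa B^2\sigma^2 .$$
So $t\lesssim\min\{s,\sigma^2\}$, and (2) gives $\alpha q\ge10t\Lambda$. The same inequality holds if $q=Q$. Therefore
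$$\sum_{S\ne S^*}\Phi(S,\mathcal D)\le\sum_{t\ge1}p^{2t}e^{-10t\Lambda}\le1/L .$$

**Conclusion.** By (8), on these events Algorithm 1 fails with probability at most
$$e^{-L}+\frac{2/L}{(1-\alpha)/2}\le\frac5L .$$
The total failure probability is at most $5/L+3\cdot2^{-5\Lambda}\le1/(np)$.

The bounds on $\Phi$ used only the second term of (1). To sample in proportion to $\Phi$, repeatedly propose a uniform support and accept it with probability $(1-\alpha)^q$. The bound on $\Phi$ for neighbors in Section A.3 shows that this is $(\varepsilon/4)$-DP. This proves the second statement. ∎

### A.5 Proof of Theorem 4

Suppose that such an algorithm $\mathcal A$ exists. Every $S$ is returned with probability at least $2/3$ on some dataset. By group privacy, it is returned with probability at least $\frac23e^{-\varepsilon n}$ on any fixed dataset. Summing over $S$ gives $\frac23\binom pse^{-\varepsilon n}\le1$, so $n\ge s/\varepsilon$. This is a contradiction when $\nu\ge1/3$, because $s/\varepsilon$ is then the larger term.

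So let $\nu<1/3$. Since $\mathcal A$ can ignore samples, we may take $n=\lceil s^a\rceil$ with $1<a<(6+2\nu)/5$. For a small constant $\zeta>0$, put
$$k_1=\lfloor\sqrt n\,s^{-\zeta}\rfloor,\qquad d=\Big\lceil\frac{n^2\log^5s}{s\,k_1^2}\Big\rceil,\qquad m=dk_1,\qquad\lambda=\frac1{\log s}.$$
The upper bound on $a$ is equivalent to $3a/2-1-\nu<2-a$. Hence, for small enough $\zeta$ and large $s$,
$$\varepsilon m=s^{3a/2-1-\nu+\zeta+o(1)}\le s^{2-a-2\zeta}.\tag{9}$$

**Step 1: hiding the false variables.** Take an $n\times(p-s)$ instance of Assumption 4. In the planted case, let $I_0$ be its $k_1$ planted rows and $T$ its $s^3-s$ planted columns.

We first make the entries Gaussian, as in [3, 23]. Let $\varphi$ be the standard normal density. Replace each $1$ by a draw from $\mathcal N(\lambda,1)$. Replace each $0$, using rejection sampling, by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\lambda))_+$.

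The expression in parentheses is negative only for $x>(\log2)/\lambda$. So a fair bit is mapped to $\mathcal N(0,1)$, up to total variation $e^{-\Omega(\log^2s)}$. Up to total variation $o(1)$, the resulting matrix $G$ is standard Gaussian in the null case. In the planted case it has the additional mean $\lambda\mathbf 1_{I_0}\mathbf 1_T^\top$.

Draw $S$ uniformly from $\mathcal O$, and draw $(X_S,y)$ from the model with support $S$. Note that $y\sim\mathcal N(0,I_n)$. Let $A$ be a sum of $d$ independent uniform $n\times n$ permutation matrices, and set
$$P=\frac{\mu n}{\lambda dk_1}\operatorname{diag}(y)\Big(\frac dn\mathbf 1\mathbf 1^\top-A\Big).$$
With probability $1-o(1)$, we have $\|y\|_\infty=O(\sqrt{\log s})$. By the matrix Bernstein inequality, we also have $\|\frac dn\mathbf 1\mathbf 1^\top-A\|=O(\sqrt{d\log s})$ with probability $1-o(1)$. On these events,
$$\|P\|=O\Big(\frac{n\log^2s}{k_1\sqrt{sd}}\Big)=o(1).$$
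If $\|P\|>1$, replace $P$ by zero.

With a fresh standard Gaussian matrix $G'$, complete the dataset $\mathcal D_1$ by setting
$$X_{S^c}=PG+(I-PP^\top)^{1/2}G' .$$
In the null case, $X_{S^c}$ is standard Gaussian and independent of $(X_S,y)$. So $\mathcal D_1$ follows the model, and $\mathcal A$ returns $S$ with probability at least $2/3-o(1)$.

The reduction knows $S$, so checking whether $\mathcal A(\mathcal D_1)=S$ is a polynomial-time test. By Assumption 4, $\mathcal A$ returns $S$ with probability at least $1/2$ in the planted case as well.

**Step 2: changing $m$ rows.** In the planted case, $X_{S^c}=u\mathbf 1_T^\top+G''$. Here $G''$ is standard Gaussian and independent of $(S,T,I_0,A,X_S,y)$, and
$$u=\lambda P\mathbf 1_{I_0}=\mu y-\frac{\mu n}{dk_1}\operatorname{diag}(y)A\mathbf 1_{I_0}.$$
The last equality holds unless $P$ was replaced by zero. The vector $A\mathbf 1_{I_0}$ has at most $m$ nonzero entries. Let $\mathcal D_0$ be obtained from $\mathcal D_1$ by replacing $u$ with $\mu y$. With probability $1-o(1)$, the two datasets differ in at most $m$ rows.

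By Step 1, with probability at least $1/3$ over the data, $\mathcal A(\mathcal D_1)$ equals $S$ with probability at least $1/4$ over its coins. By group privacy, with probability at least $1/3-o(1)$ over the data,
$$\mathbb P\big(\mathcal A(\mathcal D_0)=S\big)\ge\tfrac14e^{-\varepsilon m}.\tag{10}$$

**Step 3: solving sparse PCA.** In $\mathcal D_0$, the matrix $X_S-\mu y\mathbf 1^\top$ is independent of $y$, and its rows have covariance $I_s-\mu^2\mathbf 1\mathbf 1^\top$. The columns in $T$ equal $\mu y$ plus independent standard Gaussian noise. All other columns are independent noise.

We can therefore simulate $\mathcal D_0$ from an instance $W$ of Assumption 5, without knowing its support. Draw $y\sim\mathcal N(0,I_n)$ and add $\mu y$ to every column of $W$. Place these columns in $[p]$ by a uniform random injection, and fill the remaining columns with standard Gaussian noise. The image of the hidden support and the simulated dataset have the same joint law as $(S,\mathcal D_0)$.

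Run $\mathcal A$ on this dataset $\lceil8e^{\varepsilon m}\rceil$ times. By (10), the hidden support appears among the outputs with probability at least $1/4$ for large $s$. Among the outputs $S'$ that correspond to $s$ columns of $W$, return the one that minimizes $\|W\mathbf 1_{S'}\|_2^2$.

This quantity is a $\chi^2_n$ variable multiplied by $s-|S\cap S'|^2/(s+1)$. The multiplier is less than $1$ for $S'=S$, and at least $2$ otherwise. Since $n/(s\log s)\to\infty$, a union bound shows that all these $\chi_n^2$ variables lie in $[0.9n,1.1n]$ with probability $1-o(1)$. On this event the hidden support is selected whenever it appears.

We have recovered the support with probability at least $1/4-o(1)$. By (9), the running time is $e^{\varepsilon m}\,\mathrm{poly}(s)\le\exp(s^{2-a-\zeta})$. This contradicts Assumption 5. ∎

### A.6 Proof of Proposition 1

Let $O=|S\cap S'|$ for two independent uniform supports. By the spiked Wishart formula of [2], the squared norm equals
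$$\sum_{0\le d\le D/2}c_d\;\mathbb E\Big(\frac O{s+1}\Big)^{2d},$$
where $c_d$ is the coefficient of $x^d$ in $(1-x)^{-n/2}$. Since $D\le n$, we have $c_d\le n^d/d!$.

A union bound gives $\mathbb P(O\ge j)\le\binom sj(s/s^3)^j\le s^{-j}$. Hence, for $d\ge1$,
$$\mathbb E\,O^{2d}\le(2d)!\sum_{j\ge1}(e/s)^j\le\frac{6\,(2d)!}s .$$
Finally, $(2d)!/d!\le D^d$. The squared norm is therefore at most
$$1+\frac6s\sum_{d\ge1}\Big(\frac{nD}{s^2}\Big)^d\le1+\frac6s.\qquad∎$$
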